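# Near-Optimal Age of Information with Arbitrary Sub-Carrier Sets in the Presence of a Power Constrained Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a slotted downlink in which a base station (BS) with delivery feedback updates $N$ users, each reachable on an arbitrary subset of the sub-carriers. An adaptive adversary blocks one sub-carrier per slot, and both sides obey an average power constraint in every slot. We assume that the probability $\gamma$ of losing a blocked packet under optimal power choices lies strictly between $0$ and $1$. The best earlier guarantee valid for all such networks is a factor of $2$. In the first part, we give an explicit lower bound $\Lambda$ on the optimal average age, and a polynomial-time policy whose average age is at most $\Lambda+C_\gamma N^{1/3}$ against every adversary. The constant $C_\gamma$ depends on $\gamma$ alone, so the policy is $1+O_\gamma(N^{-2/3})$ optimal, uniformly over all sub-carrier sets. In the second part, we show that the exponent $1/3$ in this bound cannot be lowered. We also obtain a $1+\epsilon$ optimal policy for networks of every size, which runs in polynomial time for fixed $\epsilon$ and $\gamma$.

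## I. Introduction

A BS keeps $N$ users up to date over a pool of sub-carriers. User $i$ can only be reached on a subset $\mathcal N_{s,i}$ of the pool, and these subsets may overlap in any pattern. In every slot, the BS sends one update, and an adversary who has seen the past blocks one sub-carrier. Low age calls for a regular schedule, but a regular schedule tells the adversary which sub-carriers to block.

Age of information is surveyed in [2]. For broadcast networks without an adversary, [3] proves a lower bound, approximation guarantees, and the optimality of the max-age policy in symmetric networks. Jamming of a single link is studied in [4], [5], whereas here many users share the sub-carriers. In [6], the adversary controls all channel states and the measure is the competitive ratio. In [7], the adversary may block a fixed fraction of the slots, and users have either one private channel or the whole pool. Our model is due to Banerjee, Ulukus and Ephremides [1]. They state that uniform scheduling is $4$ optimal, and that max-age scheduling with a uniformly chosen sub-carrier is $\bar N_s/(\bar N_s-1)\le 2$ optimal, where $\bar N_s=\min_i|\mathcal N_{s,i}|\ge2$. To our knowledge, these are the best published guarantees for this model.

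In the first part of this paper, we determine the optimal age of every network with $0<\gamma<1$ up to an additive $C_\gamma N^{1/3}$ (Theorems 1 and 2). The number of sub-carriers is unrestricted, and all users may have different sets. In the second part, we show that this error term has the right order in the worst case (Theorem 3). We then replace the factor $2$ by $1+\epsilon$ for every $N$ (Theorem 4).

Several tools are borrowed. Theorem 1 applies the counting argument of [3] to a suitable adversary. The preprocessing uses Lovász's method of trimming hyperedges [8] and two matroid theorems of Edmonds [9], [10]. Computing $\Lambda$ is a hypergraph version of the densest subgraph problem with a concave size function [11]. Queue-based prices with a drift analysis go back to [12], and virtual clocks to [13].

## II. System Model and Problem Formulation

There are $N\ge2$ users with nonempty sub-carrier sets $\mathcal N_{s,i}\subseteq\mathcal N_s$. In each slot, the BS selects a user $i$, a sub-carrier in $\mathcal N_{s,i}$ and one of finitely many power levels, and sends a fresh update. Simultaneously, the adversary selects a sub-carrier and one of finitely many blocking levels. If the two sub-carriers differ, the update is delivered. Otherwise it is delivered with probability $f_{k,l}$, where $k$ and $l$ are the two levels. Let $\mathbf F=(f_{k,l})$.

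The two sides randomize independently given the past. The BS learns whether each update was delivered. The adversary knows the policy of the BS and the entire past. The power constraints hold slot by slot: given the past and the same player's other choices in that slot, the mean power is at most $\bar p$ for the BS and at most $\tilde p$ for the adversary. We assume both constraints can be met.

The age of user $i$ starts at $v_i(1)=1$. A delivery to $i$ in slot $t$ gives $v_i(t+1)=1$, and otherwise $v_i(t+1)=v_i(t)+1$. For a BS policy $\pi$ and an adversarial policy $\psi$, define, as in [1],
$$\Delta^{\pi,\psi}=\limsup_{T\to\infty}\frac1{NT}\sum_{t=1}^T\sum_{i=1}^N\mathbb E[v_i(t)],\qquad \Delta^*=\sup_\psi\inf_\pi\Delta^{\pi,\psi}.$$
We call $\pi$ *$c$ optimal* if $\sup_\psi\Delta^{\pi,\psi}\le c\Delta^*$.

The feasible power pmfs $\mathbf e$ of the BS and $\mathbf d$ of the adversary form polytopes. By the minimax theorem, $\mathbf e^\top\mathbf F\mathbf d$ has a saddle point $(\mathbf e^*,\mathbf d^*)$. Put
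$$\gamma=1-\mathbf e^{*\top}\mathbf F\mathbf d^*.$$
A blocked update is lost with probability at most $\gamma$ if the BS uses $\mathbf e^*$, and at least $\gamma$ if the adversary uses $\mathbf d^*$. A saddle point may need three levels. For instance, the example offered in [1, Sec. IV] as having no equilibrium has the saddle point $\mathbf e^*=(0.25,0.25,0.5)$, $\mathbf d^*=(0.1,0.55,0.35)$.

**We assume $0<\gamma<1$ throughout.** This holds in [1], where the loss probabilities lie strictly between $0$ and $1$. Unless stated otherwise, constants in $O(\cdot)$ depend on $\gamma$ only. Running times count arithmetic operations, square roots and solutions of polynomial-size linear programs. We write $x_+=\max(x,0)$.

## III. Algorithm and Analysis of Age

### A. Lower Bound

For a set $S$ of sub-carriers, let $\mu(S)$ be the number of users with $\mathcal N_{s,i}\subseteq S$. Define
$$g(k)=\Big(1-\frac\gamma k\Big)^{-1/2}-1,\qquad \Gamma=\max_{S\ne\emptyset}\mu(S)g(|S|),\qquad \Lambda=\frac{(N+\Gamma)^2}{2N}+\frac12 .$$

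**Theorem 1.** *Every network satisfies $\Delta^*\ge\Lambda$.*

*Proof.* Let $S$ attain $\Gamma$. The adversary blocks a uniformly random element of $S$ in every slot, using $\mathbf d^*$. An attempt to reach user $i$ then succeeds with probability at most $q_i$, where $q_i=1-\gamma/|S|$ if $\mathcal N_{s,i}\subseteq S$, and $q_i=1$ otherwise.

Let $R_i$ count the deliveries to $i$ before slot $T$, so that $\sum_i\mathbb E[R_i]/q_i\le T$. These deliveries cut $[0,T]$ into $R_i+1$ gaps. Writing $x$ for the length of a gap,
$$\sum_{t=1}^Tv_i(t)=\frac T2+\frac12\sum_{\text{gaps}}x^2. \tag{1}$$
The last sum is at least $T^2/(R_i+1)$. By the Jensen and Cauchy–Schwarz inequalities,
$$\sum_i\mathbb E\Big[\frac1{R_i+1}\Big]\ge\frac{(\sum_iq_i^{-1/2})^2}{\sum_i(\mathbb E[R_i]+1)/q_i}\ge\frac{(N+\Gamma)^2}{T+\sum_i1/q_i}.$$
Sum (1) over $i$, take expectations, divide by $NT$ and let $T\to\infty$. ∎

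### B. Arranging the Users

We will arrange the users in a table with $M$ rows and $L$ columns, so that no row is much easier to block than the whole network. Set
$$M=\lceil N^{1/3}\rceil,\quad L=\lceil N/M\rceil,\quad \eta=g(1),\quad \rho=\Gamma/M+\eta+1.$$
Since $\Gamma\le\eta N$, we have $1\le\rho=O(L)$. Let $\varphi(0)=0$ and
$$\varphi(k)=\frac1{g(k)}=\frac{\sqrt{k(k-\gamma)}+k-\gamma}{\gamma},\qquad k\ge1.$$
On $[1,\infty)$, $\varphi$ is concave with derivative at least $2/\gamma$. Also $\varphi(1)\le2/\gamma$ and $\varphi(2)\le4/\gamma$. Define
$$b(k)=\sum_{l=1}^k\big\lceil\rho(\varphi(l)-\varphi(l-1))\big\rceil,\qquad \delta=\lceil4\rho/\gamma\rceil .$$
Then $b$ is integer valued and concave on $k\ge1$. All its increments lie in $[b(1),\delta]$, and $\rho\varphi(k)\le b(k)\le\rho\varphi(k)+k$.

We add fewer than $M$ fictitious copies of user 1, so that there are $ML$ users. An update for a copy is sent to user 1. Since $\eta\varphi(k)\ge1$, at most $(\Gamma+M\eta)\varphi(|S|)$ users have their set inside a nonempty $S$. Thus the enlarged network satisfies
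$$\mu(S)\le Mb(|S|)\quad\text{for all }S. \tag{2}$$

**Lemma 1.** *The sub-carriers can be partitioned into $K=O(L/\rho)$ groups, called bands, and each user can be given a type, with the following properties. A type is a set of one or two bands, each containing a sub-carrier of that user. For every set $S$ of bands, at most $Mb(|S|)$ users have their type inside $S$.*

*Proof.* We first shrink every user's set to at most two sub-carriers while keeping (2). Suppose a user has a set $Q$ with $|Q|\ge3$, and take distinct $x,y\in Q$. If deleting $x$ from $Q$ violates (2), then some $S_x$ with $Q\setminus S_x=\{x\}$ satisfies (2) with equality. Suppose the same holds for $y$.

The sets $S_x$ and $S_y$ intersect, and $Q$ lies in their union but in neither of them. Hence
$$\mu(S_x\cup S_y)+\mu(S_x\cap S_y)\ge\mu(S_x)+\mu(S_y)+1>Mb(|S_x\cup S_y|)+Mb(|S_x\cap S_y|),$$
where the last step uses the concavity of $b$. This contradicts (2), so $x$ or $y$ can be deleted.

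After the shrinking, let the degree of a sub-carrier be the number of users whose set contains it. The degrees sum to at most $2ML$. Start with singleton bands, and merge two bands whenever both have total degree at most $Mb(1)/2$. At the end, $K\le1+4L/b(1)=O(L/\rho)$, and every merged band has degree at most $Mb(1)$.

Let the type of a user consist of the bands meeting its shrunken set. If $S$ has $k$ unmerged and $l$ merged bands, then at most $Mb(k)+lMb(1)\le Mb(k+l)$ users have their type inside $S$. ∎

We next use two theorems of Edmonds; see also [14].

* **Induced matroids [9].** Let $\chi$ be a nonnegative, nondecreasing, integer set function that is submodular on intersecting pairs. The sets $I$ with $|J|\le\chi(J)$ for all nonempty $J\subseteq I$ are the independent sets of a matroid. The rank of $J$ is the minimum of $|J_0|+\sum_{l\ge1}\chi(J_l)$ over partitions $J_0,J_1,\dots$ of $J$, where only $J_0$ may be empty.
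* **Matroid partition [10].** If $|X|\le M\operatorname{rk}(X)$ for every subset $X$ of a matroid, then the ground set splits into $M$ independent sets. They can be found with polynomially many independence tests.

**Lemma 2.** *The users can be placed in an $M\times L$ table, with each column labeled pure or mixed, so that:*

1. *all users in a pure column have the same type;*
2. *in each row, the users in mixed columns have distinct types;*
3. *in each row, at most $b(|S|)$ users have their type inside $S$, for every set $S$ of bands.*

*Proof.* Split the users of each type into full bundles of size $M$ and at most one smaller bundle. For a set $J$ of bundles, let $\chi(J)=b(|V(J)|)$, where $V(J)$ is the union of their types. Since $b$ is nondecreasing and concave on $k\ge1$, the function $\chi$ induces a matroid on the bundles.

In the rank formula, $J_0$ holds at most $M|J_0|$ users, and $J_l$ holds at most $M\chi(J_l)$ users by Lemma 1. So $J$ holds at most $M\operatorname{rk}(J)$ users. Replace every bundle by its users, taken as parallel elements. The partition theorem then splits the users into $M$ independent sets.

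If two of these sets differ in size by at least two, the augmentation axiom moves a user from the larger to the smaller. Repeating this makes all sizes equal to $L$. These sets are the rows, and independence gives property 3.

A row has at most one user from each bundle, hence exactly one from each full bundle. The full bundles form the pure columns. The other users of each row fill the mixed columns. ∎

This preprocessing takes polynomial time. A condition of the form $\mu(S)\le\beta(|S|)$ for all nonempty $S$, with $\beta$ concave, is tested by submodular minimization [14] over the sets containing each given element. Such tests implement the shrinking and the independence oracle. They also identify $\Gamma$ among the values $i\,g(k)$, as the least $\lambda$ for which $\beta=\lambda\varphi$ passes.

The next lemma assigns the users of a row to bands cheaply, without overloading any band. Put
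$$D=\delta+\lceil\eta\rceil,\qquad \Theta=L+\rho+\eta+\eta^2/2 .$$

**Lemma 3.** *Give each band $c$ a number $\alpha_c\ge0$ with $\sum_c\alpha_c\le1$, and put $P_c=1/(1-\gamma\alpha_c)$. In any row, a minimum-cost flow computation selects a band $c(j)$ from the type in each column $j$, using no band more than $D$ times, so that the following holds. Let $r_j^2$ be $P_{c(j)}$ for a pure column, and the average of $P_{c(j')}$ over all mixed columns $j'$ for a mixed column. Then $1\le r_j\le1+\eta$ and*
$$\sum_j\frac{P_{c(j)}}{r_j}=\sum_jr_j\le\Theta. \tag{3}$$

*Proof.* The range of $r_j$ and the equality in (3) follow from the definitions. Let $u_c=\sqrt{P_c}-1$. This is an increasing convex function of $\alpha_c$ that vanishes at $0$ and equals $g(k)$ at $1/k$. In particular, $\sum_cu_c\le\eta$.

Define the cost $w_{jc}=u_c$ for pure $j$, and $w_{jc}=u_c+u_c^2/2$ for mixed $j$. Applying $\sqrt x\le(1+x)/2$ to the mixed columns gives $\sum_jr_j\le L+\sum_jw_{jc(j)}$. So we need an assignment of cost at most $\Theta-L$. By linear programming duality and the integrality of bipartite flows, it exists if, for all $\nu\ge0$,
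$$\sum_j\min_{c\in\mathrm{type}(j)}(w_{jc}+\nu_c)-D\sum_c\nu_c\le\rho+\eta+\eta^2/2. \tag{4}$$

For $y\ge0$, let $B(y)=\int_0^\infty b(|\{c:y_c>x\}|)\,dx$. Number the bands so that $\alpha_1\ge\dots\ge\alpha_K$. Then
$$B(u)\le\rho\sum_k(\varphi(k)-\varphi(k-1))u_k+\eta .$$
The sum is convex in $\alpha$ on the polytope $\{\alpha_1\ge\dots\ge\alpha_K\ge0,\ \sum_c\alpha_c\le1\}$. The vertices of this polytope are $0$ and the uniform pmfs on the first $k$ bands. There the sum equals $0$ and $\varphi(k)g(k)=1$, respectively. Hence $B(u)\le\rho+\eta$.

Now put $y=u+\nu$. Property 3 and the bound $\delta$ on the increments of $b$ give
$$\sum_j\min_{c\in\mathrm{type}(j)}y_c\le B(y)\le\rho+\eta+\delta\sum_c\nu_c .$$
Write the type in a mixed column as $\{c,c'\}$ with $y_c\le y_{c'}$, allowing $c=c'$. Its additional cost at $c$ is $u_c^2/2\le u_cy_{c'}/2$. The pairs $(c,c')$ are distinct by property 2. So the additional costs total at most
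$$\tfrac12\sum_cu_c\sum_{c'}y_{c'}\le\tfrac\eta2\Big(\eta+\sum_c\nu_c\Big).$$
Since $D\ge\delta+\eta/2$, (4) follows. ∎

### C. The Scheduling Policy

Each column cycles through its users from top to bottom and prepares a *token* for its current user. A token is *complete* once it has collected one unit of *credit*. Credit is held in the bands of the user's type.

Each band $c$ has a first-in first-out queue of tokens. Its *load* $A_c$ is the queue length plus the credit held in $c$ by tokens not yet queued. All loads start at zero. With $H=(2+\eta)D=O(\rho)$, define
$$\alpha(A)=\min\Big\{1,\frac{(A-H)_+^2}{\rho L}\Big\},\qquad P(A)=\frac1{1-\gamma\alpha(A)},$$
and write $\alpha_c=\alpha(A_c)$, $P_c=P(A_c)$. The number $\alpha_c$ acts as an estimate of how often band $c$ is blocked. The parameter $Z\ge L$ is fixed after Lemma 4.

> **Algorithm 1.** In slot $t$:
>
> 1. While $\sum_c\alpha_c<1$ and fewer than $t$ *steps* have been made in total, make the next step. Step $n$ has three parts.
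>    * (a) Apply Lemma 3 to the current users, obtaining $c(j)$ and $r_j$.
>    * (b) Give the token of column $j$ credit $1/(Zr_j)$ in band $c(j)$, or the amount it still lacks if that is smaller. If the token is now complete, move the column to its next user.
>    * (c) If $L$ divides $n$, put each complete unqueued token in the queue of a band of its type. Do so in such a way that the number received by each band differs by less than $1$ from the credit these tokens held there.
> 2. Choose a nonempty queue $c$ with probability proportional to $1/P_c$. Send a fresh update to the user of its first token, on a sub-carrier of that user in band $c$, with power drawn from $\mathbf e^*$. On delivery, remove the token. If all queues are empty, send any update.

The mixed columns receive equal amounts of credit, so they are always in the same row. The current users therefore have the types of a row, which justifies (a). The rounding in (c) exists by the integrality of bipartite flows. By slot $t$, the algorithm has solved at most $2t$ flow problems.

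We analyze the algorithm through the potential
$$U=\sum_c\int_0^{A_c}P(x+1)\,dx .$$

**Lemma 4.** *For every $Z\ge L$, the following hold at all times.*

1. *Each band holds at most $H$ credit of unqueued tokens. Hence its queue is nonempty if $\alpha_c>0$.*
2. *$\sum_cA_c^2=O(\rho L)$, $\sum_cA_c=O(L)$ and $U=O(L)$.*
3. *There is a constant $C_1$, depending on $\gamma$ only, such that part (b) raises $U$ by at most $\Theta/Z+C_1/L$, and part (c) raises it by at most $C_1$.*

*Proof.* A token collects credit for at most $\lceil(1+\eta)Z\rceil$ consecutive steps and is queued at most $L-1$ steps later. Each step adds at most $D/Z$ credit to a band. This gives the first claim.

Loads increase only during steps. A step starts with $\sum_c(A_c-H)_+^2<\rho L$, and each of (b) and (c) adds at most $1$ to any load. Thus $\sum_cA_c^2\le2\rho L+2K(H+2)^2=O(\rho L)$. The Cauchy–Schwarz inequality gives $\sum_cA_c=O(L)$. Since $P\le1/(1-\gamma)$, also $U=O(L)$.

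For the third claim, let $A_c$ be the loads at the start of the step. Since $P(A+3)-P(A)=O((A+1)/(\rho L))$,
$$\sum_c\big(P(A_c+3)-P_c\big)=O(1/\rho).$$
Let $\lambda_c\le D/L$ be the credit added to band $c$. By (3), part (b) raises $U$ by at most
$$\sum_c\lambda_cP(A_c+3)\le\sum_j\frac{P_{c(j)}}{Zr_j}+O\Big(\frac D{\rho L}\Big)\le\frac\Theta Z+O\Big(\frac1L\Big).$$
Part (c) preserves the total load and changes each load by less than $1$. It therefore raises $U$ by at most $\sum_c(P(A_c+3)-1)$. This is $O(1)$, because $P_c-1\le\gamma\alpha_c/(1-\gamma)$. ∎

If $L\ge4C_1+2$, let $\hat\pi$ be Algorithm 1 with
$$Z=\frac{\Theta}{1-(2C_1+1)/L}=\Theta+O(1). \tag{5}$$
Otherwise, let $\hat\pi$ schedule a uniformly random user on any of its sub-carriers, using $\mathbf e^*$.

**Theorem 2.** *For every $\gamma\in(0,1)$ there is a constant $C_\gamma$ such that, for every $N$ and all sub-carrier sets,*
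$$\Lambda\le\Delta^*\le\sup_\psi\Delta^{\hat\pi,\psi}\le\Lambda+C_\gamma N^{1/3}.$$
*In particular, $\hat\pi$ is $1+2C_\gamma N^{-2/3}$ optimal.*

### D. Proof of the Upper Bound

If $L<4C_1+2$, then $N=O(1)$ and the age is at most $N/(1-\gamma)=O(1)$. So assume (5), and fix any adversary.

Let $n_t$ be the number of steps made before the transmission of slot $t$, and let $\ell_t=t-n_t\ge0$ be the *lag*. We show that the lag is small, then that tokens are served soon after completion, and finally that these delays affect the age only to second order.

**Lemma 5.** $\sum_{t\le T}\mathbb E[\ell_t^2]=O(L^2T)$.

*Proof.* Let $G_t$ be the decrease of $U$ caused by the transmission in slot $t$. Then $0\le G_t\le1/(1-\gamma)$, and a delivery from queue $c$ gives $G_t\ge P_c$.

Suppose $\ell_t>0$, so that $\sum_c\alpha_c\ge1$. Let $k$ queues be nonempty, with queue $c$ chosen with probability $z/P_c$. By the first claim of Lemma 4,
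$$1/z=k-\gamma\sum_c\alpha_c\le k-\gamma .$$
Let $a_c$ be the conditional probability that the adversary blocks a sub-carrier of band $c$. Summing over the nonempty queues,
$$\mathbb E[G_t\mid\text{past}]\ge\sum_c\frac z{P_c}(1-\gamma a_c)P_c\ge z(k-\gamma)\ge1. \tag{6}$$

Just before the transmission of slot $t$, put
$$Y_t=(1-1/L)\ell_t+U+C_1\,\frac{n_t\bmod L}{L}.$$
By Lemma 4 and (5), a step changes this expression by at most $-(1-1/L)+\Theta/Z+2C_1/L=0$. Here the reset of the last term pays for part (c). Hence $Y_{t+1}\le Y_t+\zeta_t$, where $\zeta_t=1-1/L-G_t$ is bounded.

Let $Y^0=O(L)$ be a deterministic upper bound on $U+C_1+1$, and put $X_t=(Y_t-Y^0)_+$. If $\ell_t=0$, then $X_t=X_{t+1}=0$. If $\ell_t>0$, then $X_{t+1}\le(X_t+\zeta_t)_+$, and $\zeta_t$ has conditional mean at most $-1/L$ by (6). In both cases,
$$\mathbb E[X_{t+1}^3-X_t^3\mid\text{past}]\le-\frac{3X_t^2}L+O(X_t+1)\le-\frac{X_t^2}L+O(L).$$
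Since $X_1=0$, summation gives $\sum_{t\le T}\mathbb E[X_t^2]=O(L^2T)$. Finally, $\ell_t\le2(X_t+Y^0)$. ∎

Fix a horizon $T\ge L$. A token completed in step $s<T$ and removed in slot $t$ has *delay* $\xi=\min(t,T)-s$. This is nonnegative, because step $s$ is not made before slot $s$.

**Lemma 6.** *The sum over these tokens satisfies $\mathbb E[\sum\xi^2]=O(L^2T)$.*

*Proof.* In each slot, every nonempty queue loses a token with conditional probability at least $(1-\gamma)^2/K$. So, almost surely, every step is eventually made and every token is removed.

Let $\tau_n$ be the slot of step $n$, and put $\theta_n=(\min(\tau_n,T)-n)_+$. A token that is queued in step $n$ and removed in slot $\tau_n+W$ has
$$\xi\le L+\theta_n+W .$$
Only $O(T/L)$ queueing steps are involved. Each queues at most $L$ tokens, since a token needs at least $Z\ge L$ steps to complete. We bound the squares of the three terms separately. The first contributes $O(L^2T)$.

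For the second term,
$$\sum_n\theta_n^2=\sum_{t<T}\ \sum_{n:\,n\le t<\tau_n}\big(2(t-n)+1\big)=\sum_{t<T}\ell_t^2 .$$
Also $\theta_n\le\theta_{n'}+L$ for $n\le n'<n+L$, so that $L\theta_n^2\le2\sum_{n'=n}^{n+L-1}\theta_{n'}^2+2L^3$. Summing over the queueing steps and using Lemma 5 gives $O(L^2T)$ in expectation.

For the third term, consider a token entering a queue at position $k$. Its wait is dominated by a sum of $k$ geometric variables with parameter $(1-\gamma)^2/K$. So its conditional second moment is $O(k^2K^2)$. One step adds at most $H+1$ tokens to queue $c$, at positions no larger than the resulting load $A_c$. By Lemma 4, the step contributes
$$O\Big(K^2(H+1)\sum_cA_c^2\Big)=O(K^2\rho^2L)=O(L^3).$$
The total is again $O(L^2T)$. ∎

The delays may be correlated with the speeds $1/r_j$, since the adversary influences both. The next inequality removes the resulting cross term without increasing the leading coefficient.

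**Lemma 7.** *Let $M\ge2$, and let $(s_k)$, $(t_k)$ be real sequences indexed by $\mathbb Z$. Suppose $w_k=s_{k+1}-s_k$ and $\xi_k=t_k-s_k$ are finitely supported. Then*
$$\sum_k(t_{k+M}-t_k)^2\le M^2\sum_kw_k^2+16\sum_k\xi_k^2 .$$

*Proof.* For complex $z$ with $|z|=1$, put $\sigma=|1+z+\dots+z^{M-1}|/M$ and $\beta_l=|z^l-1|^2$. Expanding $\sigma^2$ gives
$$M^2(1-\sigma^2)=\sum_{l=1}^{M-1}(M-l)\beta_l .$$
The triangle and Cauchy–Schwarz inequalities give $\beta_M\le M\big(\beta_l/l+\beta_{M-l}/(M-l)\big)$. Multiplying by $l(M-l)/M$ and summing over $1\le l<M$ yields $(M^2-1)\beta_M/6\le2M^2(1-\sigma^2)$. Hence $\beta_M\le16(1-\sigma^2)$.

We have $t_{k+M}-t_k=\sum_{l=0}^{M-1}w_{k+l}+\xi_{k+M}-\xi_k$. The Fourier transform of this sequence at $z$ therefore has modulus at most
$$\sigma M|\hat w|+4\sqrt{1-\sigma^2}\,|\hat\xi|\le\big(M^2|\hat w|^2+16|\hat\xi|^2\big)^{1/2}.$$
Parseval's identity completes the proof. ∎

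*Proof of Theorem 2.* By Theorem 1, only the last inequality remains. Fix a column $j$. For $k\ge1$, let $s_k$ and $t_k$ be the completion step and the removal slot of its $k$th token, each truncated at $T$. For $k\le0$, let $s_k=t_k=0$.

A user of this column owns the tokens in one residue class modulo $M$. Along that class, $t_k$ runs from $0$ to $T$ through delivery slots of the user, possibly out of order. Every gap in (1) is spanned by some move of this sequence. The square of a move is at least the sum of the squares of the gaps it spans. So the squared gaps of all users in the column total at most $\sum_k(t_{k+M}-t_k)^2$.

Let $r_j(n)$ be the value of $r_j$ in step $n$. Over $s_k<n\le s_{k+1}$, the amounts $1/(Zr_j(n))$ sum to at most $1+1/Z$. By the Cauchy–Schwarz inequality,
$$(s_{k+1}-s_k)^2\le(Z+1)\sum_{s_k<n\le s_{k+1}}r_j(n).$$
By (3), the right sides total at most $(Z+1)\Theta T$ over all $k$ and all columns. Combining (1) with Lemmas 6 and 7 gives
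$$\Delta^{\hat\pi,\psi}\le\frac12+\frac{M^2(Z+1)\Theta}{2N}+O\Big(\frac{L^2}N\Big).$$
Both $M\Theta$ and $M(Z+1)$ equal $N+\Gamma+O(M)$, and $\Gamma=O(N)$. The right side is therefore $\Lambda+O(M+L^2/N)=\Lambda+O(N^{1/3})$. The ratio follows from $\Lambda\ge N/2$. ∎

We close this section with two remarks. First, no sharper analysis of the max-age policy could give Theorem 2. Suppose every user has two private sub-carriers. Since $g(k)\le\eta/k$, we have $\Gamma\le\eta/2$ and $\Lambda=N/2+O(1)$. Under max-age scheduling the adversary knows the scheduled user, so it can hold every success probability to $1-\gamma/2$. The proof of Theorem 1 then gives an age of at least $N/(2-\gamma)$. The limiting ratio of max-age scheduling is thus at least $2/(2-\gamma)$.

Second, we have not optimized $C_\gamma$, and our bound on it grows as $\gamma$ approaches $0$ or $1$. Theorem 2 therefore beats the factor $2$ only for $N$ large in terms of $\gamma$. Theorem 4 covers the remaining sizes.

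## IV. Tightness of the Gap and $1+\epsilon$ Optimality for All Network Sizes

The adversary of Theorem 1 ignores the ages. One that follows the oldest users can do better.

**Theorem 3.** *If $|\mathcal N_{s,i}|\le\kappa$ for all $i$, then*
$$\Delta^*\ge\frac{N+1}2+\frac\gamma{4\kappa}N^{1/3}.$$
*Hence, for fixed $\gamma\in(0,1)$ and two private sub-carriers per user, $\Delta^*-\Lambda$ has exact order $N^{1/3}$ as $N\to\infty$.*

*Proof.* Let $h_i(t)$ evolve like $v_i(t)$, but start from $h_i(1)=i$. The $h_i$ are always distinct positive integers, so $V=\sum_ih_i\ge N^2/2$. Put $k=\lceil N^{2/3}\rceil$. In each slot, the adversary takes the $k$ users with the largest $h_i$. It blocks a uniformly random sub-carrier from the union of their sets, using $\mathbf d^*$.

Let $\Phi=\sum_{i\le j}\min(h_i,h_j)$. Condition on the past and on the scheduled user $i$, and let $q$ be the success probability. Then $V$ plus the expected change of $\Phi$ equals
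$$\frac{N(N+1)}2+\Big[V-q\sum_j\min(h_i,h_j)\Big].$$
If $i$ is one of the $k$ attacked users, then $q\le1-\gamma/(\kappa k)$, and the bracket is at least $\gamma N^2/(2\kappa k)$. Otherwise the bracket is at least $\sum_j(h_j-h_i)_+\ge k^2/2$. Both bounds are at least $\gamma N^{4/3}/(4\kappa)$. Summing over the slots,
$$\sum_{t\le T}\mathbb E[V(t)]+\mathbb E[\Phi(T+1)]\ge T\Big(\frac{N(N+1)}2+\frac{\gamma N^{4/3}}{4\kappa}\Big).$$

We may assume that the average age is finite. Then every user is almost surely served eventually, so $\mathbb E[h_i(t)-v_i(t)]\to0$. Moreover, $\mathbb E[\Phi(T+1)]\le N\,\mathbb E[V(T+1)]$ is bounded along a subsequence of horizons. Dividing by $NT$ along this subsequence proves the bound. The last claim follows from $\Lambda=N/2+O(1)$ and Theorem 2. ∎

**Theorem 4.** *Let $\gamma\in(0,1)$ and $\epsilon>0$. Every network has a $1+\epsilon$ optimal policy whose preprocessing time and average time per slot are at most a function of $(\epsilon,\gamma)$ times a fixed polynomial in the input size.*

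*Proof.* If $2C_\gamma N^{-2/3}\le\epsilon$, use $\hat\pi$. Otherwise $N$ is bounded in terms of $\epsilon$ and $\gamma$, and in this proof we let constants depend on $N$ as well.

Consider the game that lasts $T$ slots, starts with all ages equal to $1$, has cost $\sum_{t\le T}\sum_iv_i(t)$, and loses a blocked update with probability $\gamma$. Backward induction for stochastic games [15] finds its value $V_T$ and optimal strategies by solving at most $T^{N+1}$ matrix games of polynomial size. By induction, the value functions are nondecreasing in the ages. So these strategies, combined with $\mathbf e^*$ and $\mathbf d^*$ respectively, guarantee $V_T$ against all feasible power choices. Uniform scheduling shows that $V_T=O(T)$.

Let the adversary repeat its optimal strategy in blocks of $T$ slots, applied to fictitious ages that are reset to $1$ at the start of each block. True ages are never smaller than fictitious ones, so $\Delta^*\ge V_T/(NT)$.

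The BS also plays its optimal strategy in blocks, on fictitious ages. After each block it makes a *sweep*, serving every user in turn until success, using $\mathbf e^*$. The length of a sweep has conditional second moment $O(1)$.

Consider a block preceded by a sweep of length $X$ and followed by one of length $X'$, with $X=0$ for the first block. Let $R$ be the largest fictitious age in the block. The fictitious cost is at least $R^2/2$. Hence, given the history before the block, $R$ has mean at most $\sqrt{2V_T}=O(\sqrt T)$.

Within the block, a true age exceeds the fictitious age by at most $X$, and only until the first delivery to that user. This adds at most $NXR$ to the cost. The following sweep costs at most $NX'(X+R+X')$. So a block and its following sweep have expected cost at most $V_T+O(\sqrt T)$, and they last at least $T$ slots. Against every adversary, the average age is at most
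$$\frac{V_T}{NT}+O(T^{-1/2})\le\Delta^*+O(T^{-1/2}).$$
Since $\Delta^*\ge1$, a horizon $T$ depending only on $\epsilon$ and $\gamma$ suffices. ∎

Letting $\epsilon\to0$ in Theorem 4 shows that $\inf_\pi\sup_\psi\Delta^{\pi,\psi}=\Delta^*$. Thus the game over all causal policies has a value, and Theorem 2 determines it up to $C_\gamma N^{1/3}$.

## References

[1] S. Banerjee, S. Ulukus, and A. Ephremides. Age of information of a power constrained scheduler in the presence of a power constrained adversary. arXiv:2301.01276, 2023.

[2] R. D. Yates, Y. Sun, D. R. Brown III, S. K. Kaul, E. Modiano, and S. Ulukus. Age of information: An introduction and survey. *IEEE J. Sel. Areas Commun.*, 2021.

[3] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano. Scheduling policies for minimizing age of information in broadcast wireless networks. *IEEE/ACM Trans. Netw.*, 2018.

[4] A. Garnaev, W. Zhang, J. Zhong, and R. D. Yates. Maintaining information freshness under jamming. In *IEEE INFOCOM Workshops*, 2019.

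[5] Y. Xiao and Y. Sun. A dynamic jamming game for real-time status updates. arXiv:1803.03616, 2018.

[6] S. Banerjee, R. Bhattacharjee, and A. Sinha. Fundamental limits of age-of-information in stationary and non-stationary environments. arXiv:2001.05471, 2020.

[7] S. Banerjee and S. Ulukus. The freshness game: Timely communications in the presence of an adversary. arXiv:2302.14024, 2023.

[8] L. Lovász. A generalization of Kőnig's theorem. *Acta Math. Acad. Sci. Hungar.*, 21, 1970.

[9] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

[10] J. Edmonds. Minimum partition of a matroid into independent subsets. *J. Res. Nat. Bur. Standards*, 69B, 1965.

[11] Y. Kawase and A. Miyauchi. The densest subgraph problem with a convex/concave size function. arXiv:1703.03603, 2017.

[12] L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Trans. Autom. Control*, 1992.

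[13] L. Zhang. VirtualClock: A new traffic control algorithm for packet switching networks. In *ACM SIGCOMM*, 1990.

[14] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[15] L. S. Shapley. Stochastic games. *Proc. Nat. Acad. Sci.*, 39, 1953.
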